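# Recurrent Networks of n Neurons Can Have Factorially Many Stability Regions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tiňo, Horne and Giles classified the fixed points of a two-neuron sigmoid network by partitioning the space of derivatives of the transfer function, and asked whether this reasoning has a simpler form suitable for $n$ neurons. We determine, up to an exponential factor, the largest number of connected regions in this partition when the weights are fixed and the biases are free. Attractive fixed points always occupy a single region. Repellors can occupy $(n-1)!$ separate regions, and $(n-2)!$ regions even if all weights are positive. Saddles with one unstable direction can occupy $(n-2)!$ regions. The examples have large, nonzero weights. Conversely, no network has more than $8(16n)^n$ regions. If zero weights are allowed, then for every $k$ from $1$ to $n$ the largest number of regions with $k$ unstable directions is $e^{n\ln n+O(n)}$.

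## 1 Introduction

The linearization of a recurrent network at a fixed point depends only on the weights and on the slopes of the transfer function at that point. Tiňo, Horne and Giles [12] used this to analyze two neurons. For each sign pattern of the weights, a few lines and hyperbolas in the square of slopes separate attractive points, saddles and repellors. These curves yield rectangles in the state space from which the type of a fixed point can be read off. In the conclusion of [12], the authors name the $n$-neuron case as their goal and ask whether the case analysis can be replaced by something simpler.

Their later paper [13] treats general sigmoids and, for $n$ neurons, bounds the approach of attractive periodic points to saturation. Haschke and Steil [9] and Beer [2], [3] compute bifurcation manifolds through the space of slopes. To our knowledge, the number of regions in the partition has not been determined. Uncoupled neurons give $2^n$ regions. The standard bounds of real algebraic geometry, applied to the boundary equation, whose degree is of order $n^2$, allow $e^{2n\ln n+O(n)}$.

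The closest earlier results are in control theory, where feedback gains play the role of the slopes. For a system with $n$ states and one gain, the stabilizing set has at most $\lceil n/2\rceil$ components [6]. For structured gain matrices, Feng and Lavaei [7] obtain $2^{n-1}$ components in continuous time, and Bu, Mesbahi and Mesbahi [5] obtain $2^{\lfloor n/2\rfloor}$ in discrete time. A factorial occurs in Friedland's theorem [8] that a matrix with nonzero principal minors has at most $n!$ complex diagonal scalings with a prescribed spectrum. That theorem does not say whether the scalings are positive, or whether they lie in different stability regions.

We show that the largest number of regions is $e^{n\ln n+O(n)}$. The lower bound comes from a network with one inhibitory neuron. In it, a fixed point can be repulsive only if the slopes are close to a geometric progression, and the excitatory neurons can be placed along the progression in any order. Hence any list of connected cells that covers the hyperbolic points and assigns one stability type to each cell may need $(n-1)!$ entries. As in [12], the regions describe where fixed points of each type can lie. We do not count fixed points that coexist for one choice of biases.

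Section 2 fixes the terminology. Section 3 identifies what survives from the two-neuron picture and introduces the basic network. Section 4 counts its repulsive regions, passes to positive weights and proves the upper bound. Section 5 treats the saddles that take part in the creation of attractive points, and then all other saddles.

## 2 Dynamical systems

We study the iteration
$$x\mapsto g(Wx+t),\qquad x\in(0,1)^n, \tag{1}$$
where $g(u)=1/(1+e^{-u})$ acts on each coordinate. Column $j$ of the real matrix $W$ holds the weights leaving neuron $j$. Following [12], a neuron is *enthusiastic* if its whole column is positive, and *depressed* if its whole column is negative.

Let
$$\phi(x)=(x_1(1-x_1),\dots,x_n(1-x_n)).$$
The Jacobian of (1) at a fixed point $x$ is
$$J(G)=\operatorname{diag}(G)\,W,\qquad G=\phi(x)\in(0,1/4]^n .$$
Every $x$ is a fixed point for exactly one bias vector, namely $t=g^{-1}(x)-Wx$. So every $G$ in the *derivative space* $(0,1/4]^n$ occurs.

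We call $G$ *hyperbolic* if $J(G)$ has no eigenvalue on the unit circle. Its *index* is then the number of eigenvalues outside the circle, counted with multiplicity. Points of index $0$ are *attractive*, points of index $n$ are *repulsive*, and the others are *saddles*.

A *region* is a connected component of the set of hyperbolic $G$. Regions are relatively open, and the index is constant on each of them. The hyperplanes $x_i=1/2$ cut the state space into $2^n$ cubes, each of which $\phi$ maps homeomorphically onto the derivative space. A region therefore corresponds to at least one and at most $2^n$ connected sets of states.

We write $\rho$ for the spectral radius and $\|\cdot\|$ for the maximum norm of a vector. Two classical results will be used.

* **Fejér–Riesz** [11, §1.2]. A nonnegative real cosine polynomial of degree at most $n$ equals $|f(e^{i\theta})|^2$ for some real polynomial $f$ of degree at most $n$.
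* **Milnor** [10]. A subset of $\mathbb R^m$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{m-1}$ connected components.

## 3 Qualitative analysis

**Theorem 1:** *Every network has exactly one attractive region. If $W$ is similar to a symmetric matrix through a diagonal matrix, there is at most one repulsive region.*

**Proof:** All $G$ in a small cube at the origin are attractive. Since $J(\tau G)=\tau J(G)$, any attractive $G$ can be moved into this cube by decreasing $\tau$, and it stays attractive on the way.

For the second statement we may assume that $W$ is symmetric, because a diagonal similarity does not change the spectrum of $J(G)$. Then $J(G)$ is similar to the symmetric matrix
$$S(G)=\operatorname{diag}(G)^{1/2}\,W\,\operatorname{diag}(G)^{1/2}.$$
Thus $G$ is repulsive exactly when the least singular value of $S(G)$ exceeds $1$. Increasing coordinates of $G$ multiplies $S(G)$ on both sides by a diagonal matrix with entries at least $1$, which cannot decrease this value. Hence every repulsive $G$ is joined to $(1/4,\dots,1/4)$ by a repulsive segment. ∎

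The second statement covers any two neurons with the same mutual interaction pattern, that is, with $w_{12}w_{21}>0$. Theorem 4 will show that for many neurons such agreement of signs does not suffice.

We now define the basic network. Fix $n\ge2$ and an integer
$$K\ge 4^{(n+2)^2}. \tag{2}$$
Put
$$q_1=\dots=q_{n-1}=\tfrac12,\qquad q_n=2^{n-1},\qquad v_j=1-q_j .$$
Note that $\prod_j q_j=1$. Define the $n\times n$ matrix $B$ by
$$B_{ij}=\begin{cases}(K+1)v_j,& i<j,\\ 1+Kv_j,& i=j,\\ Kv_j,& i>j.\end{cases} \tag{3}$$
If the weight matrix is a positive multiple of $B$, then neurons $1,\dots,n-1$ are enthusiastic and neuron $n$ is depressed.

For $\lambda\in\mathbb R^n$ let
$$P_\lambda(z)=\prod_{j=1}^n(z-\lambda_j),\qquad Q_\lambda(z)=\prod_{j=1}^n(z-q_j\lambda_j).$$
The next lemma uses the classical device of interpolating between two triangular determinants.

**Lemma 1:** *The characteristic polynomial of $\operatorname{diag}(\lambda)B$ is*
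$$\chi_\lambda=P_\lambda+K(P_\lambda-Q_\lambda). \tag{4}$$

**Proof:** Write $B=A+K\mathbf 1v^T$, where $\mathbf 1$ is the vector of ones. The matrix $A$ is upper triangular with unit diagonal, and $A-\mathbf 1v^T$ is lower triangular with diagonal $q$. Since $\mathbf 1v^T$ has rank one,
$$\det\big(zI-\operatorname{diag}(\lambda)(A+\kappa\mathbf 1v^T)\big)$$
is affine in $\kappa$. It equals $P_\lambda(z)$ at $\kappa=0$ and $Q_\lambda(z)$ at $\kappa=-1$. ∎

From now on, $\pi$ ranges over the $(n-1)!$ permutations of $\{1,\dots,n\}$ with $\pi(n)=n$. Define the vector $\ell^\pi$ by
$$\ell^\pi_{\pi(k)}=2^{1-k},\qquad k=1,\dots,n.$$
Multiplying its coordinates by the $q_j$ permutes them cyclically. So if $\lambda$ is a multiple of $\ell^\pi$, then $P_\lambda=Q_\lambda$, and *the eigenvalues of $\operatorname{diag}(\lambda)B$ are the coordinates of $\lambda$*.

We show that away from these rays some eigenvalue is large. Put $\eta=2^{-n-3}$ and
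$$C_\pi=\Big\{\lambda\in(0,\infty)^n:\ \big\|\lambda/\|\lambda\|-\ell^\pi\big\|\le2\eta\Big\}.$$
The levels $1,\frac12,\dots,2^{1-n}$ are at least $16\eta$ apart, so the cones $C_\pi$ are pairwise disjoint. They are also closed in $(0,\infty)^n$. A connected subset of their union therefore lies in one of them.

**Lemma 2:** *Let $\lambda\in(0,\infty)^n$ and $\|\lambda\|=1$. If $|P_\lambda-Q_\lambda|\le\eta^n$ on $[0,1]$, then $\lambda\in C_\pi$ for some $\pi$.*

**Proof:** At a root in $[0,1]$ of either polynomial, the other has absolute value at most $\eta^n$. The other polynomial therefore has a root within distance $\eta$.

Apply this to the root $1$ of $P_\lambda$. Since $q_j\lambda_j\le1/2$ for $j<n$, we get $|q_n\lambda_n-1|\le\eta$, and so
$$|\lambda_n-2^{1-n}|\le\eta. \tag{5}$$
Apply it next to the root $\lambda_j/2$ of $Q_\lambda$, where $j<n$. We obtain an index $i$ with $|\lambda_i-\lambda_j/2|\le\eta$, which we call a successor of $j$.

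Choose $i_1$ with $\lambda_{i_1}=1$. As long as $i_k\ne n$, let $i_{k+1}$ be a successor of $i_k$. Each step halves the previous error and adds at most $\eta$, so
$$|\lambda_{i_k}-2^{1-k}|\le2\eta .$$
By (5) and the spacing of the levels, the indices $i_1,\dots,i_{n-1}$ are all defined, distinct and different from $n$. Take $\pi(k)=i_k$ for $k<n$. ∎

**Lemma 3:** *Let $\lambda\in(0,\infty)^n$ and $R\ge1$, and let $\kappa$ be real with $|\kappa|\ge(2^{n+5}R)^n$. If all roots of $P_\lambda+\kappa(P_\lambda-Q_\lambda)$ have modulus at most $R\|\lambda\|$, then $\lambda\in C_\pi$ for some $\pi$.*

**Proof:** The roots scale with $\lambda$, so assume $\|\lambda\|=1$. The polynomial is monic, and hence bounded in absolute value by $(1+R)^n$ on $[0,1]$. Also $|P_\lambda|\le1$ there. Thus on $[0,1]$,
$$|\kappa|\,|P_\lambda-Q_\lambda|\le(1+R)^n+1\le(4R)^n\le|\kappa|\eta^n,$$
and Lemma 2 applies. ∎

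The condition $\|G\|<\delta$ describes a neighborhood of the vertices of the state cube, in which all neurons are close to saturation. The attractive region may owe its connectedness entirely to such states.

**Theorem 2:** *Let $0<\delta\le1/4$, assume in addition to (2) that $K\ge(2^{n+5}/\delta)^n$, and let $W=2B$. Then the set of attractive $G$ with $\|G\|\ge\delta$ has at least $(n-1)!$ connected components.*

**Proof:** For such a $G$ put $\lambda=2G$. The roots of $\chi_\lambda$ have modulus less than $1\le\|\lambda\|/\delta$. By Lemma 3 with $R=1/\delta$, the point $G$ lies in one of the cones $C_\pi$. Every cone is met, because at $G=\ell^\pi/4$ the eigenvalues are $2^{-1},\dots,2^{-n}$. ∎

## 4 Quantitative analysis

Raising the neural gain of the same network produces separate regions of repellors.

**Theorem 3:** *Let $n\ge2$. The network $W=2^{n+2}B$, which consists of $n-1$ enthusiastic neurons and one depressed neuron, has at least $(n-1)!$ repulsive regions.*

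*More precisely, the set of $G$ for which all eigenvalues of $J(G)$ have modulus at least $1$ is a union of disjoint, relatively closed sets $Z_\pi$, and $Z_\pi$ contains the repulsive point $G^\pi=\ell^\pi/4$.*

**Proof:** Put $\lambda=2^{n+2}G$ and $\mu_j=1/(q_j\lambda_j)$. The roots of $P_\mu$ are the reciprocals of those of $Q_\lambda$, and the roots of $Q_\mu$ are the reciprocals of those of $P_\lambda$. Using (4) and $\prod_j q_j=1$, we obtain
$$z^n\chi_\lambda(1/z)=\Big(\prod_j(-\lambda_j)\Big)\big[(K+1)Q_\mu(z)-KP_\mu(z)\big].$$
So $J(G)$ is invertible, and the reciprocals of its eigenvalues are the roots of
$$P_\mu-(K+1)(P_\mu-Q_\mu). \tag{6}$$

Since $\lambda_1\le2^n$, we have $\|\mu\|\ge2^{-n}$. If all eigenvalues have modulus at least $1$, the roots of (6) have modulus at most $1\le2^n\|\mu\|$. By (2), $K+1\ge 2^{(2n+5)n}$. Lemma 3 with $R=2^n$ and $\kappa=-(K+1)$ now shows that $\mu$ lies in one of the cones.

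At $G^\pi$ the eigenvalues are $2,4,\dots,2^n$. There $\mu=\ell^{\pi'}/2$, where $\pi'(k)=\pi(n-k)$ for $k<n$. The map $\pi\mapsto\pi'$ is a bijection, so we may define $Z_\pi$ as the part of the set on which $\mu\in C_{\pi'}$. ∎

The same proof gives $m!$ components in a continuous-time feedback problem with only $m$ scalar gains.

**Corollary 1:** *Let $W=2^{n+2}B$ and fix $G_n=2^{-n-1}$. The set of $(G_1,\dots,G_{n-1})\in\mathbb R^{n-1}$ for which all eigenvalues of $I-\operatorname{diag}(G)W$ have negative real parts has at least $(n-1)!$ components.*

**Proof:** The points $G^\pi$ satisfy the conditions. On the whole set, the eigenvalues of $\operatorname{diag}(G)W$ have modulus greater than $1$. No $G_i$ can vanish, so $G$ stays positive on the component of $G^\pi$. There $\|\mu\|\ge\mu_n=2^{-n}$, and the preceding proof confines $\mu$ to $C_{\pi'}$. ∎

Inhibition is not needed for the conclusion of Theorem 3. It can be removed at the cost of one neuron.

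**Theorem 4:** *For every $n\ge2$ there is a nonempty open set of networks of $n+1$ enthusiastic neurons that have at least $(n-1)!$ repulsive regions.*

**Proof:** We use the coordinates $h_i=1/G_i\in[4,\infty)$. For a network with weight matrix $M^{-1}$, the point $h$ is repulsive exactly when $\rho(M\operatorname{diag}(h))<1$.

Let $W$ be as in Theorem 3, and put $M=W^{-1}$ and $r(h)=\rho(M\operatorname{diag}(h))$. The set $\{r\le1\}$ is the union of the closed sets $Z_\pi$. These are compact, since $r(h)\le1$ implies $|\det M|\prod_i h_i\le1$, while all $h_i\ge4$.

For $u\in\mathbb R^n$ and $\sigma\in\mathbb R$ define
$$M_{u,\sigma}=\begin{pmatrix}M&-Mu\\-u^TM&u^TMu+\sigma\end{pmatrix}.$$
Direct multiplication shows that for $\sigma\neq0$,
$$M_{u,\sigma}^{-1}=\begin{pmatrix}W+uu^T/\sigma&u/\sigma\\u^T/\sigma&1/\sigma\end{pmatrix}. \tag{7}$$

First take $\sigma=0$ and $u=e_n$, the last unit vector. Then $M_{e_n,0}=F^TMF$ with $F=(I,\,-e_n)$. For $h\in X=[4,\infty)^{n+1}$, the matrices $F^TMF\operatorname{diag}(h)$ and $MF\operatorname{diag}(h)F^T$ have the same nonzero eigenvalues. Hence
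$$\rho(M_{e_n,0}\operatorname{diag}(h))=r(h_1,\dots,h_{n-1},h_n+h_{n+1}). \tag{8}$$
The subset of $X$ on which (8) is at most $1$ is thus a union of $(n-1)!$ disjoint compact sets, the preimages of the $Z_\pi$. Each contains a point $h^\pi$ at which (8) equals $1/2$. This point is obtained from $G^\pi$ by splitting the coordinate $1/G^\pi_n=2^{n+1}\ge8$ into two equal parts.

Choose bounded, relatively open neighborhoods $U_\pi\subset X$ of these compact sets, with pairwise disjoint closures. The relative boundaries $\partial U_\pi$ are compact, and (8) exceeds $1$ on them. By continuity, every matrix $M'$ close enough to $M_{e_n,0}$ satisfies
$$\rho(M'\operatorname{diag}(h))>1\ \text{ on each }\partial U_\pi,\qquad \rho(M'\operatorname{diag}(h^\pi))<1 .$$
If such an $M'$ is invertible, each $U_\pi$ contains a whole repulsive region of the network $(M')^{-1}$.

Finally, choose $u$ close to $e_n$ with all coordinates positive, and then choose $\sigma>0$ small. The matrix $M_{u,\sigma}$ is close to $M_{e_n,0}$, and all entries of (7) are positive. Both properties persist under small changes of the weights. ∎

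We turn to the upper bound. Instead of using an equation for the boundary of the hyperbolic set, we represent the set as a projection, with only $n+2$ extra variables that enter quadratically. Introducing variables before applying Milnor's bound is an idea of Ben-Or [4]. Bounds that distinguish the degrees of groups of variables are developed in [1]. Here a substitution of Chebyshev polynomials is enough.

**Theorem 5:** *Every network of $n$ neurons has at most $8(16n)^n$ regions.*

**Proof:** Write
$$p_G(z)=\det(zI-J(G))=\sum_{j=0}^np_j(G)z^j .$$
Each $p_j$ is a polynomial in $G$ of degree at most $n$. For a real polynomial $f=\sum_{j=0}^nf_jz^j$ put $a_k(f)=\sum_{j=0}^{n-k}f_jf_{j+k}$, so that
$$|f(e^{i\theta})|^2=a_0(f)+2\sum_{k=1}^na_k(f)\cos k\theta. \tag{9}$$
Also let $\psi(G)=\prod_iG_i(1/4-G_i)$.

Take $N$ points from different regions. As regions are relatively open, the points can be chosen in the open cube $O=(0,1/4)^n$. Choose $\varepsilon>0$ so that at each of them $\psi(G)\ge\varepsilon$, and $|p_G|^2\ge\varepsilon$ on the unit circle.

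Let $V$ be the set of $(G,f_0,\dots,f_n,s)\in\mathbb R^{2n+2}$ satisfying
$$a_0(p_G)=a_0(f)+\varepsilon,\qquad a_k(p_G)=a_k(f)\ \ (1\le k\le n),\qquad \psi(G)=s^2+\varepsilon. \tag{10}$$
Let $V_O$ be the part of $V$ with $G\in O$. On $V_O$, (9) gives $|p_G|^2=|f|^2+\varepsilon$ on the unit circle, so $G$ is hyperbolic. By the Fejér–Riesz theorem, each of the $N$ chosen points is the projection of a point of $V_O$. Therefore $V_O$ has at least $N$ components.

The first and last equations in (10) show that $V_O$ is bounded. Choose $H$ with $|f_j|<H$ and $|s|<H$ on $V_O$. Let $T_n$ be the Chebyshev polynomial of degree $n$, and substitute
$$f_j=H\,T_n(w_j)\quad(0\le j\le n),\qquad s=H\,T_n(w_{n+1})$$
in (10). The resulting equations have degree at most $2n$ and define a set $V'\subset\mathbb R^{2n+2}$. Since $\psi$ vanishes on the boundary of $O$, the part $V'_O$ with $G\in O$ is open and closed in $V'$.

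The set $T_n^{-1}((-1,1))$ consists of $n$ disjoint open intervals, each mapped homeomorphically onto $(-1,1)$. Hence $V'_O$ is a disjoint union of $n^{n+2}$ relatively open copies of $V_O$. Milnor's bound for $V'$ gives
$$n^{n+2}N\le 2n\,(4n)^{2n+1},$$
that is, $N\le8(16n)^n$. ∎

## 5 Saddles next to a saddle node bifurcation

When a saddle node bifurcation creates an attractive fixed point, the accompanying saddle has index one. Theorem 2 does not by itself separate such saddles, because the cones meet at the origin. We need an unstable eigenvalue that prevents the slopes from shrinking. It is supplied by splitting the depressed neuron into two.

Let $E$ be the $(n+1)\times n$ matrix that repeats the last coordinate of a vector. Put $d=e_n-e_{n+1}\in\mathbb R^{n+1}$ and $c=2^{n+1}$, and define
$$\widetilde B=EBE^T+c\,dd^T .$$
By (2) and (3), the first $n-1$ columns of $\widetilde B$ are positive and the last two are negative.

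**Theorem 6:** *Let $n\ge2$. The network $W=2\widetilde B$, which consists of $n-1$ enthusiastic and two depressed neurons, has at least $(n-1)!$ regions of index one. Each of these $(n-1)!$ regions shares with the attractive region a boundary point at which $1$ is a simple eigenvalue and all other eigenvalues are inside the unit circle.*

**Proof:** Put $\lambda=2G\in(0,1/2]^{n+1}$ and
$$s=\lambda_n+\lambda_{n+1},\qquad \Delta=\lambda_n-\lambda_{n+1},\qquad y=cs,$$
$$\bar\lambda=(\lambda_1,\dots,\lambda_{n-1},s),\qquad L=\|\bar\lambda\|.$$

We first compute the characteristic polynomial $\tilde\chi$ of $J(G)=\operatorname{diag}(\lambda)\widetilde B$. With the square matrix $S=(E,\,d)$ we have $\widetilde B=S\operatorname{diag}(B,c)S^T$. So $\tilde\chi$ is also the characteristic polynomial of
$$S^T\operatorname{diag}(\lambda)S\,\operatorname{diag}(B,c)=\begin{pmatrix}\operatorname{diag}(\bar\lambda)B&c\Delta e_n\\ \Delta e_n^TB&y\end{pmatrix}.$$
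Taking the Schur complement of the last entry extracts a factor $z-y$ and replaces $s$ in $\bar\lambda$ by $s+c\Delta^2/(z-y)$. Since (4) is affine in the last coordinate,
$$\tilde\chi(z)=(z-y)\chi_{\bar\lambda}(z)+c\Delta^2D(z), \tag{11}$$
where
$$D(z)=Kq_n\prod_{j<n}(z-\lambda_j/2)-(K+1)\prod_{j<n}(z-\lambda_j).$$

*Claim. Suppose that $G$ has index one, $\tilde\chi(1)<0$, $y\ge1$ and $y\ge2L$. Then $y>1$, $y>2L$, and $\bar\lambda\in C_\pi$ for some $\pi$.*

For $j<n$ we have $y-\lambda_j/2\ge y-\lambda_j\ge y/2$. As $q_n\ge2$, (11) gives
$$\tilde\chi(y)=c\Delta^2D(y)\ge c\Delta^2(K-1)(y/2)^{n-1}\ge0. \tag{12}$$
Since $\tilde\chi(1)<0$, it follows that $y>1$ and that $\tilde\chi$ has a root in $(1,y]$. This is the only root outside the unit circle, so all roots have modulus at most $y$.

This last property, the inequality $y\ge 2L$ and the two remaining assertions are unchanged by positive scaling of $\lambda$. We may thus assume $L=1$, so that $2\le y\le c$. The bound on the roots gives $\tilde\chi(y)\le(2y)^{n+1}$, and (12) yields
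$$c\Delta^2(K-1)\le4^ny^2\le c^4 .$$
For $z\in[0,1]$ we have
$$|D(z)|\le Kq_n+K+1\le(K-1)c,\qquad |\tilde\chi(z)|\le(2c)^{n+1},\qquad |z-y|\ge1 .$$
By (11), $|\chi_{\bar\lambda}|\le(2c)^{n+1}+c^5$ on $[0,1]$. Then (4) and (2) give, on the same interval,
$$K\,|P_{\bar\lambda}-Q_{\bar\lambda}|\le(2c)^{n+1}+c^5+1\le(2c)^{n+3}=2^{(n+2)(n+3)}\le K\eta^n .$$
By Lemma 2, $\bar\lambda$ lies in one of the cones. In particular,
$$y=cs\ge c\,(2^{1-n}-2\eta)=7/2>2L.$$
This proves the claim.

Now fix $\pi$ and consider the point with $\bar\lambda=\ell^\pi/2$ and $\Delta=0$. There $y=2$ and $L=1/2$. By (11), the eigenvalues are $2$ and $2^{-1},\dots,2^{-n}$. So the point has index one and $\tilde\chi(1)<0$. Let $\Omega_\pi$ be its region. As $\tilde\chi(1)$ cannot vanish on a region, it is negative throughout $\Omega_\pi$.

The subset of $\Omega_\pi$ on which $y>1$ and $y>2L$ is nonempty and open. By the claim it is also closed in $\Omega_\pi$, so it is all of $\Omega_\pi$. The claim and connectedness now give $\bar\lambda\in C_\pi$ throughout $\Omega_\pi$. Hence the regions $\Omega_\pi$ are distinct.

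Finally, multiply the chosen point by $\tau$. It stays in $\Omega_\pi$ for $1/2<\tau\le1$ and is attractive for $0<\tau<1/2$. The value $\tau=1/2$ gives the required boundary point. ∎

Let $N_k(n)$ be the largest number of regions of index $k$ over all real $n\times n$ weight matrices, with zero weights allowed.

**Corollary 2:** *We have $N_0(n)=1$. For $n\ge3$ and every $k=1,\dots,n$,*
$$\frac{(n-3)!}{2^{\,n-3}}\le N_k(n)\le 8(16n)^n .$$
*In particular, $\ln N_k(n)=n\ln n+O(n)$, uniformly in $k\ge1$. The same asymptotic formula holds if the components are counted in the state space.*

**Proof:** The value of $N_0(n)$ and the upper bound come from Theorems 1 and 5. Theorems 3 and 6 give
$$N_m(m)\ge(m-1)!\quad(m\ge1),\qquad N_1(m)\ge(m-2)!\quad(m\ge2),$$
where the smallest cases are supplied by $W=(8)$ and $W=\operatorname{diag}(8,1)$. This settles $k=n$ and $k=1$.

The regions of two uncoupled networks are the products of their regions, and the indices add. For $2\le k\le n-1$ we therefore have
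$$N_k(n)\ge N_{k-1}(k-1)\,N_1(n-k+1)\ge(k-2)!\,(n-k-1)!=\frac{(n-3)!}{\binom{n-3}{k-2}}\ge\frac{(n-3)!}{2^{\,n-3}} .$$
Passing to the state space multiplies each count by a factor between $1$ and $2^n$. ∎

## 6 Conclusion

The partition introduced in [12] has one attractive region for any number of neurons. For every other index, the largest number of regions grows like $n!$, up to an exponential factor. For repellors this happens even when each neuron excites itself and all the others, and it persists under small changes of the weights. A complete description by connected cells must therefore have factorial size in the worst case, and by Theorem 5 the number of regions is never much larger.

Three questions remain open. The first is the exponential factor: the $n$th root of the largest total number of regions lies asymptotically between $n/e$ and $16n$. The second concerns the size of the weights. With the least $K$ allowed by (2), the weights in Theorems 3 and 6 are integers with $O(n^2)$ binary digits, and we do not know whether weights of polynomial magnitude can produce factorially many regions. The third concerns generic weights. The proof of Theorem 6 uses the exact identity (11), and Corollary 2 uses uncoupled blocks for intermediate indices, so we have not shown that these counts of saddle regions survive perturbation.
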